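# A Tight Doubly Logarithmic Lower Bound for Accelerated Hard Thresholding on Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hard thresholding pursuit, compressive sensing, lower bounds, matrix-vector products, superlinear convergence.

**Abstract.** Accelerated hard thresholding pursuit uses a fast inner solver for its least squares step. We determine how few outer iterations any such solver can achieve for an $M\times N$ Gaussian matrix $A$ and an $s$-sparse vector with random support and Gaussian entries. Suppose that $N\ge 3s$ is polynomial in $s$, that $M\le N$, and that $\kappa=M/(s\log(N/s))$ exceeds a large constant. Consider algorithms that access $A$ through products $A^*r$ and by reading up to $\sqrt{sN}$ columns, with unlimited computation. We prove that
$$\log_{3/2}\frac{\log s}{\log\kappa}+O(1)$$
products are necessary and sufficient for exact recovery with high probability. If $N\ge s^{1+a}$ for a fixed $a>0$, hard thresholding pursuit itself finds the support within this number of iterations. So does the accelerated scheme with $\lceil5(3/2)^n\rceil$ conjugate gradient steps in iteration $n$.

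## Introduction

Compressive sensing seeks an $s$-sparse vector $x\in\mathbb R^N$ from $y=Ax$, where $A\in\mathbb R^{M\times N}$. Foucart's hard thresholding pursuit (HTP) [2] alternates two steps:
$$S_{n+1}=C_s\big(x_n+A^*(y-Ax_n)\big),\tag{HTP1}$$
$$x_{n+1}=\arg\min\{\|y-Az\|:\operatorname{supp}z\subseteq S_{n+1}\}.\tag{HTP2}$$
Here $C_s$ selects the $s$ entries of largest magnitude. The restricted isometry constant $\delta_k$ is the least $\delta$ with $|\|Az\|^2-\|z\|^2|\le\delta\|z\|^2$ for all $k$-sparse $z$. HTP converges linearly when $\delta_{3s}<1/\sqrt3$ [2].

Zhao, Du, Sun and Cheng [1] replace (HTP2) by $l$ steps of an arbitrary convergent "Algorithm $X$", such as the Nesterov or conjugate gradient (CG) method. They state linear convergence for large $l$ when $\delta_{3s}<0.3014$. An inner step costs $O(Ms)$ operations, whereas (HTP1) costs $O(MN)$. The gain from any choice of $X$ is therefore limited by the number of outer iterations.

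Linear convergence bounds the time to find the support by $O(\log s)$ for vectors of polynomial dynamic range [2]. Bouchot, Foucart and Hitczenko [3] prove an $O(s)$ bound for all vectors. Needell and Tropp [4] analyze inexact inner solves for CoSaMP. The quadratic rate of Newton HTP [5] is local and does not shorten these bounds on the search for the support.

Lower bounds on matrix-vector products are known for linear systems [6,7], and for first order methods with a fixed number of iterations [8]. Those models do not allow free least squares solves on selected columns. Doubly logarithmic bounds also occur in adaptive sensing [9,10], where the algorithm designs new measurements of $x$.

In this paper we treat the first test ensemble of [1], Gaussian matrices and Gaussian vectors, under the size assumptions (1) below. The best earlier bound we know for this ensemble is the $O(\log s/\log\kappa)$ given by linear convergence. We show that, up to an additive constant, the optimal count is the base-$3/2$ logarithm of this ratio. The lower bound holds for all algorithms that use products with $A^*$ and a limited number of columns. When $N\ge s^{1+a}$, the scheme of [1] attains it if $l$ grows geometrically.

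The exponent has a simple explanation. The entries smaller than $t$ have norm about $\sqrt s\,t^{3/2}$. If they are missed, they mask the entries below $\kappa^{-1/2}t^{3/2}$ in the next product.

Section 2 gives the tools and the computational model. Section 3 states and proves the results. Section 4 shows that restricted isometry alone does not give the faster rate, and Section 5 concludes.

## Notations

The columns of $A$ are $a_j$, and $A_S$ is a column submatrix. The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. Absolute values and inequalities of vectors are entrywise, and ties in $C_s$ are broken by index. We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_{[k]}=\max_{|S|\le k}\|v_S\|$. Note that $\|v\|_{[m]}\le\lceil m/k\rceil^{1/2}\|v\|_{[k]}$.

Except in Section 4, $A$ has independent $\mathcal N(0,1/M)$ entries. Independently, $x$ has a uniformly random support $T$ of size $s$, with independent $\mathcal N(0,1)$ entries on $T$. We fix $D$ and assume
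$$3s\le N\le s^D,\qquad M\le N,\qquad \kappa:=\frac{M}{s\log(N/s)}\ge\kappa_0,\tag{1}$$
where $\kappa_0$ is a large constant. In particular $N/s\ge\kappa_0$. Put
$$n_*=\log_{3/2}\frac{\log s}{\log\kappa},\qquad H(t)=\{j\in T:|x(j)|\le t\}.$$
Constants, including $\kappa_0$ and those in $\lesssim$, depend only on $D$ and, in Theorem 3.3, on $a$. We take $s$ large, and "w.h.p." means with probability $1-O(s^{-c})$.

## Preliminaries

**2.1 Gaussian estimates.** Elementary Gaussian bounds, and Chernoff's inequality on a geometric grid of values of $t$, give w.h.p.
$$\tfrac12\sqrt s\le\|x\|\le2\sqrt s,\qquad \min_{j\in T}|x(j)|\ge s^{-2},\qquad \tfrac12st\le|H(t)|\le st\quad(s^{-2/3}\le t\le1).\tag{2}$$
Taking $t=|K|/(2s)$, we obtain
$$|K|\le2\max\{s^{1/3},(s\|x_K\|)^{2/3}\}\qquad\text{for all }K\subseteq T.\tag{3}$$
By [11, Chapter 9], w.h.p.
$$\delta:=\delta_{10s}\lesssim\kappa^{-1/2}.\tag{4}$$
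Let $g\in\mathbb R^p$ be a centered Gaussian vector with covariance at most $I$. Concentration and a union bound give
$$\|g\|_{[k]}\lesssim\sqrt{k\log(ep/k)}+\sqrt\ell\qquad\text{with probability at least }1-e^{-\ell}.\tag{5}$$

We also use Gaussian conditioning, as in [12,13]. Suppose a standard Gaussian vector is observed through linear functionals, each chosen from the previous observations. Given the observations, its component orthogonal to these functionals is still standard Gaussian.

**2.2 The accelerated scheme.** The following is Algorithm 4 of [1], with an inner accuracy that may depend on $n$.

**Algorithm 1** HTP via Algorithm $X$

> Set $x_0=0$. For $n=1,2,\dots$:
>
> 1. Compute $u_{n-1}=x_{n-1}+A^*(y-Ax_{n-1})$ and $S_n=C_s(u_{n-1})$.
> 2. From $y$, $A_{S_n}$ and $x_n^0=(u_{n-1})_{S_n}$, Algorithm $X$ computes $x_n$ supported on $S_n$.

Let $x_n^\star$ be the least squares solution on $S_n$. We say that $X$ has accuracy $\gamma_n\le1$ if $\|x_n-x_n^\star\|\le\gamma_n\|x_n^0-x_n^\star\|$ whenever (4) holds. Write
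$$e_n=x-x_n,\quad\sigma_n=\|e_n\|,\quad r_n=Ae_n,\quad K_n=T\setminus S_n,\quad\Delta_n=\|x_n-x_n^\star\|,$$
with $S_0=\emptyset$. The next lemma is a variant of the thresholding estimate in [2].

**Lemma 2.1** *If $|u-x|\le\frac12|x|+\xi$ and $K=T\setminus C_s(u)$, then $\|x_K\|\le4\|\xi\|_{[|K|]}$.*

*Proof.* Match each $j\in K$ with a distinct $i\in C_s(u)\setminus T$. Then $\frac12|x(j)|-\xi(j)\le|u(j)|\le|u(i)|\le\xi(i)$. ∎

Under (4), the lemma gives $\|x_{K_n}\|\le4\delta\sigma_{n-1}$, and hence $\|x-x_n^0\|\le5\delta\sigma_{n-1}$. Since $\|A(x-x_n^\star)\|\le\|Ax_{K_n}\|$, we also have $\|x-x_n^\star\|\le2\|x_{K_n}\|$. Thus $\Delta_n\le13\delta\gamma_n\sigma_{n-1}$, and
$$\Delta_n\le\gamma_n\sigma_{n-1},\qquad\|x_{K_n}\|\le\sigma_n\le2\|x_{K_n}\|+\Delta_n\le21\delta\sigma_{n-1}.\tag{6}$$

**2.3 Passes and reads.** A *$B$-column algorithm* is given $y$ and accesses $A$ by two operations.

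- A *pass* chooses $r$ and returns all of $A^*r$.
- A *read* chooses $j$ and returns $a_j$. At most $B$ columns are read.

The algorithm may be adaptive and randomized, and may perform any measurable computation on exact real numbers. All work on the columns already read is free. Products $Av$ involving unread columns are not available.

The estimate $\hat x_n$ after $n$ passes is supported on the columns read before pass $n+1$. Any other estimate can be truncated to its $s$ largest entries, at the cost of $s$ more reads and a factor 2 in the error.

Algorithm 1 makes one pass per outer iteration. By (3) and (6), w.h.p. it reads at most $s+\sum_n|K_n|\le2s$ columns in its first $\log s$ iterations, for every $X$ with $\gamma_n\le1$.

## Convergence analysis

**Theorem 3.1** *There is a constant $C_0$ with the following property. Assume (1), let $s\le B\le N/C_0$, and put*
$$\kappa_B=\frac{M}{s\log(N/B)},\qquad\tau_n=(C_0\kappa_B)^{1-(3/2)^n}.$$
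*For every $B$-column algorithm, w.h.p. the following holds for all $n$ with $\tau_n\ge s^{-1/2}$. At least $s\tau_n/4$ indices of $T$ are unread before pass $n+1$, and*
$$\|x-\hat x_n\|\ge\tfrac1{50}\tau_n^{3/2}\|x\|.$$
*In particular, if $B\le\sqrt{sN}$, exact recovery with at most $n_*-4$ passes fails w.h.p.*

**Theorem 3.2** *Under (1), there is a $2s$-column algorithm that w.h.p. recovers $x$ exactly with $n_*+O(1)$ passes.*

**Theorem 3.3** *Assume (1) and $N\ge s^{1+a}$, where $a>0$ is fixed. Suppose $X$ has accuracy $\gamma_n\le\kappa^{-2(3/2)^n}$. There are constants $C,c>0$ such that w.h.p. Algorithm 1 satisfies*
$$\|x-x_n\|\le C\big(\bar\tau_n^{3/2}+s^{-c}\big)\|x\|,\qquad\bar\tau_n=(\kappa/C)^{1-(3/2)^n},$$
*for all $n$, and $S_n=T$ for all $n\ge n_*+C$.*

Theorem 3.3 covers exact HTP. Also, $l$ CG steps have accuracy $4\delta^l$ [1, (12)], so by (4) the choice $l=\lceil5(3/2)^n\rceil$ suffices. It uses $O(\log s)$ inner steps in total to find the support, which together cost $o(MN)$ operations. By Theorem 3.1, no inner solver with $\gamma_n\le1$ saves more than a constant number of outer iterations.

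**3.1 Proof of the lower bound.** Put $L=\log(N/B)$, which is large when $C_0$ is large. We reduce the problem to one without a matrix.

Fix $b_1,\dots,b_m>0$, and let $g_i,g_i'$ be independent standard Gaussian vectors in $\mathbb R^N$. A *prober* receives the vectors $z_i=b_ix+g_i$ and $g_i'$ for $i\le m$, and the exact numbers
$$\Gamma=\big(\|x\|^2,\ (\langle z_i,x\rangle,\langle g_i',x\rangle)_{i\le m}\big)\in\mathbb R^{2m+1}.$$
It may then look up at most $B$ entries $x(j)$, adaptively. The main point is that $\Gamma$ helps little, despite its infinite precision.

**Lemma 3.4** *Let $0\le m\le\log s$, $s^{-1/2}\le t\le1$, and $b:=(\sum_ib_i^2)^{1/2}\le\sqrt L/(2t)$. Every prober w.h.p. leaves at least $st/4$ elements of $H(t)$ unprobed.*

*Proof.* Fix the prober's random seed. Let $Z$ be the $2m\times N$ matrix with rows $z_i,g_i'$. Say that the prober *wins*, and stop it, when it has probed $\lceil st/4\rceil$ elements of $H(t)$. By (2), it suffices to show that w.h.p. it does not win.

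*A fixed vector in place of $\Gamma$.* Suppose the prober is given a fixed $\gamma$ instead of $\Gamma$. For now, let each index lie in $T$ independently with probability $s/N$. Given $Z$, the entries of $x$ are then independent, with sufficient statistics
$$\zeta_j=b^{-1}\sum_ib_iz_i(j)=b\,x(j)+\mathcal N(0,1).$$
Call $j$ *quiet* if $|\zeta_j|\le\sqrt L$. For $m=0$, all indices are quiet.

For quiet $j$, the likelihood ratio of any value in $[-t,t]$ against $0$ is at most $e^{L/2}$. So each probe of a new quiet index hits $H(t)$ with conditional probability at most $2(st/N)e^{L/2}$. Over $B$ probes these bounds sum to $2ste^{-L/2}$. The number of nonquiet elements of $H(t)$ is binomial with mean at most $2ste^{-L/8}$.

Let $Y$ be either the number of quiet hits or the number of nonquiet elements of $H(t)$. Then $\mathbb Ee^Y\le\exp(4ste^{-L/8})$, so $\mathbb P(Y\ge st/8)\le e^{-st/16}$. The event $|T|=s$ has probability at least $1/(N+1)$. Hence, in the original model,
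$$\mathbb P(\text{the prober wins when given }\gamma)\le2(N+1)e^{-st/16}.\tag{7}$$

*The true $\Gamma$.* Put $d=2m+2$. For a set $J$ of $d$ indices, each row of $Z_J$ lies within $N^{-d-1}$ of the span of the preceding rows with probability at most $N^{-d-1}$. Thus w.h.p.
$$\det(Z_JZ_J^*)^{1/2}\ge N^{-2m(d+1)}\qquad\text{for all such }J.\tag{8}$$
Also, w.h.p. $\Gamma$ lies in the box $\mathcal Q=[-N^4,N^4]^{2m+1}$.

Fix $J$, and condition on $J\subseteq T$, on $Z$, and on the entries of $x$ outside $J$. The entries on $J$ are Gaussian with covariance $(1+b^2)^{-1}I$, so their joint density is at most $N^d$. Up to a translation, $\Gamma$ is their image under
$$v\mapsto(\|v\|^2,Z_Jv).$$
Under (8), the kernel of $Z_J$ has dimension two. By polar coordinates in this kernel, the map sends Lebesgue measure to a measure of density at most $\pi\det(Z_JZ_J^*)^{-1/2}$. So under (8) the conditional density of $\Gamma$ is at most $N^{O(d^2)}$.

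Let $\mathcal E(\gamma,J)$ be the event that $J\subseteq T$ and that the prober, given $\gamma$, wins without probing $J$. This event is determined by the variables on which we conditioned. Therefore
$$\mathbb P\big(\mathcal E(\Gamma,J),\ (8),\ \Gamma\in\mathcal Q\big)\le N^{O(d^2)}\int_{\mathcal Q}\mathbb P(\mathcal E(\gamma,J))\,d\gamma\le N^{O(d^2)}e^{-st/16}.$$
If (2) holds and the prober wins, at least $d$ elements of $H(t)$ are unprobed when it stops. So $\mathcal E(\Gamma,J)$ holds for some $J$. A union bound over $J$ finishes the proof, since $d^2\log N=O(\log^3s)$ and $st\ge\sqrt s$. ∎

*Proof of Theorem 3.1.* We may assume that the algorithm is deterministic and that its pass vectors $q_1,q_2,\dots$ are orthonormal. At any moment, let $U$ be the set of unread indices, and put
$$h=x_U,\qquad\nu=\|h\|,\qquad w=Ah=y-\sum_{j\notin U}x(j)a_j.$$
Let $P$ project onto the orthogonal complement of the previous pass vectors, and let $g$ denote a fresh standard Gaussian vector. Given $x$ and the history, and provided $\nu>0$, Gaussian conditioning shows that the next read or pass has the law
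$$a_j=(I-P)a_j+\frac{x(j)}{\nu^2}Pw+\sqrt{1-\frac{x(j)^2}{\nu^2}}\,\frac{Pg}{\sqrt M},\tag{9}$$
$$A_U^*q=\frac{\langle w,q\rangle}{\nu^2}h+\Big(I-\frac{hh^*}{\nu^2}\Big)\frac{g}{\sqrt M}.\tag{10}$$
The term $(I-P)a_j$ is known from earlier passes.

We construct a prober that simulates the algorithm. It first samples $y\sim\mathcal N(0,\|x\|^2I/M)$. For a read of $j$, it probes $x(j)$ and samples from (9). It always knows $\nu$ and $w$, and it aborts if $\nu=0$.

For pass $m$, it computes
$$p=\langle z_m,h\rangle/\nu,\qquad p'=\langle g_m',h\rangle/\nu$$
from $\Gamma$ and the probed entries. By a fixed rule it chooses $\alpha,\beta$ with
$$\alpha^2+\beta^2=1,\qquad\alpha p+\beta p'=\sqrt M\,\langle w,q_m\rangle/\nu,$$
and aborts if there is no solution. On $U$ it answers $(\alpha z_m+\beta g_m')/\sqrt M$. Outside $U$ it uses the known columns.

Given $x$ and the past, the components of $g_m,g_m'$ orthogonal to $h$ are independent of $(p,p')$. The answer therefore has exactly the law (10), also conditionally on $(p,p')$. Hence the simulation and a real run can be coupled to agree until an abort. Before pass $m+1$, the simulation uses only data with indices $i\le m$.

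Note that $\tau_m=(C_0\kappa_B)^{-1/2}\tau_{m-1}^{3/2}$, and choose
$$b_m=70\sqrt{M/s}\;\tau_{m-1}^{-3/2}=70\sqrt{L/C_0}\,/\tau_m.$$
For large $C_0$ we have $(\sum_{i\le m}b_i^2)^{1/2}\le2b_m\le\sqrt L/(2\tau_m)$. Apply Lemma 3.4 for each of the $O(\log\log s)$ values $m\ge0$ with $\tau_m\ge s^{-1/2}$. W.h.p., until pass $m+1$ or an earlier abort, at least $s\tau_m/4$ indices of $T$ are unread. By (3),
$$\nu\ge\sqrt s\,\tau_m^{3/2}/23.\tag{11}$$

At pass $m+1$ we then have $b_{m+1}\nu\ge3\sqrt M$. Since $p=b_{m+1}\nu+\mathcal N(0,1)$, it follows that $p\ge2\sqrt M$ except with probability $e^{-M/2}$. In the real run, (4) gives $\|w\|\le2\nu$ at all times. So $\alpha,\beta$ exist, and w.h.p. no abort occurs. Now $\|x-\hat x_n\|\ge\nu$, and the error bound follows from (11) and (2).

If $B\le\sqrt{sN}$, then $C_0\kappa_B\le2C_0\kappa\le\kappa^2$. This gives $\tau_n\ge s^{-1/2}$ for $n\le n_*-4$. ∎

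**3.2 Proof of Theorem 3.2.** We combine stagewise orthogonal matching pursuit [14] with a form of sample splitting.

**Algorithm 2** Stagewise pursuit in fresh subspaces

> For $n=1,\dots,\lceil n_*+C\rceil$:
>
> 1. Choose a subspace $V_n$ of dimension $\lceil M/(8n^2)\rceil$, orthogonal to $V_1,\dots,V_{n-1}$ and to the columns read, by a rule depending only on these.
> 2. Let $w$ be the projection of $y$ onto $V_n$. Leave the loop if $w=0$. Otherwise make a pass with $q=w/\|w\|$.
> 3. Read every column with $M\langle a_j,q\rangle^2>2\log(N/s)+4n$. Fail if the total would exceed $2s$.
>
> Return the least squares solution on the columns read.

There is room for the subspaces because $2s\le M/2$. Condition on $x$, the columns read, and the projections of $A$ onto the earlier subspaces. The projection of $A_U$ onto $V_n$ is then a fresh Gaussian matrix. With $h=x_U$ and $\nu=\|h\|$, we get $\|w\|\ge\nu/(6n)$ w.h.p., and
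$$A_U^*q=\frac{\|w\|}{\nu^2}h+\Big(I-\frac{hh^*}{\nu^2}\Big)\frac g{\sqrt M}.$$
Indices outside $T$ are read independently, each with probability at most $2(s/N)e^{-2n}$. By Chernoff's inequality, w.h.p. at most $s$ of them are ever read.

Let $K$ be the unread part of $T$ after stage $n$. Put $\phi=|K|/s$ and $\varepsilon_n=\|x_K\|/(2\sqrt s)\le1$. The indices of $K$ failed the test in step 3. Applying (5) on $T$, for all $k$ simultaneously, gives w.h.p.
$$\varepsilon_n\lesssim n^{3/2}\kappa^{-1/2}\sqrt{\phi\log(e/\phi)}\;\varepsilon_{n-1}.\tag{12}$$
While $\varepsilon_n\ge1/s$, (3) gives $\phi\lesssim\varepsilon_n^{2/3}$. Thus $\ell_n=\log(e/\varepsilon_n)$ satisfies
$$\ell_n+\tfrac34\log\ell_n\ge\tfrac32\ell_{n-1}+\tfrac34\log\kappa-\tfrac94\log n-O(1).$$
Put $v_n=\frac14((3/2)^n+n-1)\log\kappa$. Then
$$\tfrac32v_{n-1}+\tfrac34\log\kappa-v_n=\tfrac{n+2}8\log\kappa,$$
which exceeds $\frac34\log v_n+\frac94\log n+O(1)$ for large $\kappa_0$. By induction, $\ell_n\ge v_n$.

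Hence $\varepsilon_n<1/s$ after $n_*+O(1)$ stages. From then on $\phi\lesssim s^{-2/3}$, and (12) gives $\varepsilon_n\le s^{-1/4}\varepsilon_{n-1}$. By (2), all of $T$ is read after $O(1)$ further stages. The final least squares solution is then $x$. ∎

**3.3 Proof of Theorem 3.3.** Algorithm 1 reuses the whole matrix and may discard correct indices, so we must control the dependence between $K_n$ and $A$. Fix $x$ satisfying (2). Put $\lambda=(\kappa s)^{-1/2}$. Since $N\ge s^{1+a}$, this is of the same order as $\sqrt{(\log N)/M}$.

For $F\subseteq T$, put $T_0=T\setminus F$ and $\omega=1-|T_0|/M\ge3/4$. Let $P_0$ project onto the orthogonal complement of the range of $A_{T_0}$. For $w\in\mathbb R^M$, and for $f$ vanishing on $T_0$, define
$$\Psi w=A_{T_0}^\dagger w+A^*P_0w,\qquad\Phi f=\Psi Af-\omega f,$$
where $A_{T_0}^\dagger w$ is padded with zeros. Every $e\in\mathbb R^N$ satisfies
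$$\Psi Ae=e_{T_0}+\omega e'+\Phi e',\qquad e'=e-e_{T_0}.\tag{13}$$

**Lemma 3.5** *Let $n\ge1$ and $F\supseteq K_n$. Put $J=S_n\setminus T_0$ and $u_n^\star=x_n^\star+A^*(y-Ax_n^\star)$, and let $f$ be the part of $x-x_n^\star$ outside $T_0$. Then $f=x_{K_n}+f_J$, $f_J=-(\Phi f)_J/\omega$, and*
$$|u_n^\star-x|\le\tfrac14|x|+2|\Phi f|,\qquad|x-x_n^\star|\le|x|+2|\Phi f|.$$

*Proof.* For $e=x-x_n^\star$, the normal equations give $\Psi Ae=A^*Ae$, and this vector vanishes on $S_n$. So (13) gives the formula for $f_J$ and the identity $u_n^\star-x=\Phi f-(1-\omega)f$. The first inequality follows. The second holds because $x_n^\star=(u_n^\star)_{S_n}$. ∎

Call a subset of $T$ *$k$-simple* if it differs in at most $k$ elements from some $H(t)$, $0\le t\le\infty$. There are at most $(s+1)(N+1)^k$ such sets, and they include all subsets of size at most $k$. For nonempty $E\subseteq T$, let $\Pi_E$ project onto the vectors supported on $E$ and orthogonal to $x_E$.

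**Lemma 3.6** *There are constants $0<\eta\le\min\{1,a/2\}$ and $C_2\in\mathbb N$ such that w.h.p. the following holds for all $1\le k\le4s$, all $k$-simple $F$, and all nonempty $k$-simple $E\subseteq F$.*

*(i) We have $\|\Phi f\|_{[k]}\lesssim\lambda\sqrt k\,\|f\|$ for $f=x_E$ and for every $k$-sparse $f$ vanishing on $T_0$.*

*Suppose further that $1\le n\le s$, $\sigma_{n-1}>0$, and $S_1,\dots,S_{n-1}$ avoid $E$.*

*(ii) There is a scalar $\alpha$ such that*
$$\|\Phi x_{K_n\cap E}-\alpha\Psi r_{n-1}\|_{[k]}\lesssim\lambda\sqrt k\,\sigma_n,\qquad|\alpha|\sigma_{n-1}\lesssim\lambda\sqrt{k+|K_n|}\,\sigma_n.$$

*(iii) If $k\ge s^{1-\eta}$, at most $C_2k$ entries of $\Pi_EA^*r_{n-1}$ have magnitude at least $\lambda\sigma_{n-1}/10$.*

*Proof.* For each $k$ there are at most $N^{10k}$ triples $(E,F,n)$. It suffices to show, for each triple, that the probability that (4) holds and an assertion fails is $O(N^{-12k})$.

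Let $\Pi$ be an orthogonal projector whose range vanishes on $T_0$. For unit vectors $z$ and $f=\Pi f$,
$$\langle z,\Phi f\rangle=\big\langle(A_{T_0}^\dagger)^*z+P_0A(I-\Pi)z,\ Af\big\rangle+\big[\langle P_0A\Pi z,P_0Af\rangle-\omega\langle\Pi z,f\rangle\big].$$
Condition on information that is independent of $A\Pi$ and determines $A(I-\Pi)$, $z$ and $f$. Suppose that $\|A_{T_0}^\dagger\|\le2$ and $\|A(I-\Pi)z\|\le2$, as (4) ensures in each use below. The first term is Gaussian with variance at most $16/M$. By polarization, the second is a combination of two centered $\chi^2_{M-|T_0|}/M$ variables with bounded coefficients. Thus, for $1\le\ell\le M$,
$$|\langle z,\Phi f\rangle|\lesssim\sqrt{\ell/M}\qquad\text{with conditional probability at least }1-6e^{-\ell}.\tag{14}$$
Choose a $1/4$-net of the unit sphere on each support of size $k$, with at most $(9N)^k$ points in total. Apply (14) on these nets, with $\Pi=ff^*$ and $\ell$ a large multiple of $k\log N$. This proves (i).

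For the rest we use a leave-out argument, in the spirit of [15]. Put $\Pi=\Pi_E$. Consider an auxiliary run whose first $n-1$ selections are restricted to the complement of $E$, and whose $n$th selection is unrestricted. When the real run avoids $E$ as assumed, the two runs agree up to and including $S_n$.

Since $\Pi x=0$, the auxiliary residual $r_{n-1}$ depends only on $A(I-\Pi)$. Let $q$ be its direction, or a fixed unit vector if it vanishes. Given $A(I-\Pi)$, the vector $g=\Pi A^*q$ has law $\mathcal N(0,\Pi/M)$. The auxiliary set $K_n$ is determined by $A(I-\Pi)$ and $g$.

Take an independent copy $\tilde g$ of $g$, and put
$$d=g-\tilde g,\qquad\tilde A=A-qd^*,\qquad v=\Pi x_{K_n}.$$
Then $\tilde A(I-\Pi)=A(I-\Pi)$. Moreover, $\tilde A\Pi$ has the law of $A\Pi$ and is independent of $(A(I-\Pi),g)$. If $\tilde\Phi$ is formed from $\tilde A$, then
$$\Phi v=\tilde\Phi v+\langle q,P_0\tilde Av\rangle d+\langle d,v\rangle\Psi q.$$
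With the required probability, (14) gives $\|\tilde\Phi v\|_{[k]}\lesssim\lambda\sqrt k\|v\|$, (5) gives $\|d\|_{[k]}\lesssim\lambda\sqrt k$, and $\|\tilde Av\|\le2\|v\|$. Also
$$|\langle d,v\rangle|=|\langle d,x_{K_n}\rangle|\lesssim\lambda\sqrt{k+|K_n|}\,\|x_{K_n}\|.$$
The vector $x_{K_n\cap E}$ is the orthogonal sum of $v$ and a multiple of $x_E$, to which (i) applies. This proves (ii) with $\alpha=\langle d,v\rangle/\|r_{n-1}\|$.

If (iii) fails, then $m=C_2k\le s$ entries of $g$ have magnitude at least $\lambda/20$. But $g$ is supported on $T$, so with the required probability (5) gives
$$\|g\|_{[m]}\lesssim M^{-1/2}\Big(\sqrt{m(1+\eta\log s)}+\sqrt{k\log N}\Big).$$
For small $\eta$ and large $C_2$, this bound is less than $\lambda\sqrt m/20$. ∎

**Lemma 3.7** *If $M\le\sqrt{sN}$, then w.h.p. $|u_n(j)|\ge\lambda\sigma_n/5$ for all $n$ and all $j\in S_{n+1}$.*

*Proof.* For a unit vector $q$, the event $\langle a_j,q\rangle\ge2\lambda/5$ has probability at least $(N/s)^{-1/8}$. Half-spaces have VC dimension $M+1$. So the largest deviation of their empirical frequencies from their probabilities has expectation $O(\sqrt{M/N})=O((N/s)^{-1/4})$ [16, Section 8.3]. By Markov's inequality, w.h.p. every $q$ has at least $2s$ such indices. Take $q=r_n/\|r_n\|$. At least $s$ of these indices lie outside $S_n$, where $u_n=A^*r_n$, and $\|r_n\|\ge\sigma_n/2$. ∎

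*Proof of Theorem 3.3.* Define
$$t_0=1,\qquad t_{n+1}=\lambda\sigma_n,\qquad\rho_n=\lambda\sqrt{st_n}=\sqrt{t_n/\kappa},\qquad p_n=(1+C_2)^n\lceil s^{1-\eta}\rceil.$$
By (6), the $t_n$ decrease to zero. Let $n_0$ be the first $n$ with $t_{n+1}<s^{-\eta/4}$. If $n_0\ge1$, then $\kappa\le4s^{\eta/2}$, so Lemma 3.7 applies. We prove two statements by induction for $n\le n_0$.

- $(\mathrm A_n)$: $\sigma_n\le C_1\sqrt s\,t_n^{3/2}$.
- $(\mathrm B_n)$: at most $p_n$ elements of $H(t_n/20)$ lie in $S_1\cup\dots\cup S_n$.

Both hold for $n=0$ if $C_1\ge2$. Below, constants in $\lesssim$ do not depend on $C_1$, while those in $\asymp$ and $O_1(\cdot)$ may. We choose $\kappa_0$ after $C_1$.

*Step 1: consequences of the induction hypothesis.* Assume both statements up to some $n<n_0$. Then $t_{m+1}\le C_1\kappa^{-1/2}t_m^{3/2}$ for $m\le n$, so
$$t_m\le(\kappa/C_1^2)^{1-(3/2)^m}\qquad(m\le n+1).\tag{15}$$
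Hence $n=O(\log\log s)$ and $p_{n+1}\le s^{1-\eta/2}=o(st_{n+1})$.

For $m\le n$, put $E_m=H(t_m/20)\setminus(S_1\cup\dots\cup S_m)$. By (2), (3) and $(\mathrm B_m)$, we have $\sigma_m\ge\|x_{E_m}\|\gtrsim\sqrt s\,t_m^{3/2}$. With $(\mathrm A_m)$ and (3), this yields
$$t_{m+1}\asymp\rho_mt_m,\quad\rho_{m+1}\asymp\rho_m^{3/2},\quad|K_m|=O_1(st_m),\quad\sigma_m\asymp\rho_m\sigma_{m-1}\ \ (m\ge1\text{ in the last}).\tag{16}$$
Since $\rho_0=\kappa^{-1/2}$, we get $\rho_m\ge\kappa^{-(2/3)(3/2)^m}$ for $m\le n+1$. So $\gamma_m\le\kappa^{-1/3}\rho_m\rho_{m+1}$ for $m\le n$, and $\gamma_{n+1}\le\rho_{n+1}$. By (6),
$$\Delta_m\le\rho_{m+1}\sigma_m\quad(1\le m\le n),\qquad\Delta_{n+1}\le\rho_{n+1}\sigma_n.\tag{17}$$

*Step 2: proof of $(\mathrm B_{n+1})$.* On the $p_n$-simple set $E=E_n$,
$$u_n=\beta x_E+\Pi_EA^*r_n,\qquad\beta=\langle Ax_E,Ae_n\rangle/\|x_E\|^2.$$
Since $e_n=x$ on $E$, we have $|\beta-1|\le\delta\sigma_n/\|x_E\|=O_1(\delta)\le1$. By Lemma 3.7, an index $j\in E\cap H(t_{n+1}/20)$ can enter $S_{n+1}$ only if $|(\Pi_EA^*r_n)(j)|\ge t_{n+1}/10$. By Lemma 3.6(iii), at most $C_2p_n$ indices do so.

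*Step 3: an entrywise bound.* Put $k=\lceil st_{n+1}\rceil$. We claim that
$$|u_n-x|\le\tfrac12|x|+\xi,\qquad\|\xi\|_{[k]}\lesssim\rho_{n+1}\sigma_n=\sqrt s\,t_{n+1}^{3/2}.\tag{18}$$
For $n=0$, this is Lemma 3.6(i) with $E=F=T$. For $n\ge1$, take
$$t=\sqrt{\kappa t_{n+1}},\qquad E=H(t)\setminus(S_1\cup\dots\cup S_{n-1}),\qquad F=H(t)\cup K_n.$$
This choice gives $\sigma_n^2/t^2=st_{n+1}$ and $\lambda^2st=\rho_{n+1}$. By (16), $t\asymp\rho_{n-1}^{1/4}t_{n-1}$, so $t\le t_{n-1}/20$. Consequently
$$|H(t)\setminus E|\le p_{n-1}\le k,\qquad|K_n\setminus H(t)|\le\sigma_n^2/t^2\le k.$$
Thus $E$ and $F$ are $k$-simple, $|K_n\setminus E|\le2k$, and $|F|\le2st$.

Take $f$ and $J$ from Lemma 3.5, so that $|J|=|F|$ and $\|f\|\le2\sigma_n$. Split
$$\Phi f=\Phi f_J+\Phi x_{K_n\setminus E}+\Phi x_{K_n\cap E}.$$
Since $f_J=-(\Phi f)_J/\omega$, two applications of Lemma 3.6(i) at sparsity $\lceil4st\rceil$ give
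$$\|\Phi f_J\|_{[k]}\lesssim\lambda^2st\,\sigma_n=\rho_{n+1}\sigma_n.$$
The second term satisfies the same bound, by Lemma 3.6(i) at sparsity $2k$. By Lemma 3.6(ii), so does the third term after we subtract $\alpha\Psi r_{n-1}$, where
$$|\alpha|\sigma_{n-1}=O_1(\rho_n\sigma_n),\qquad|\alpha|=O_1(\rho_n^2)\le\tfrac18.$$

To handle the subtracted vector, we show that
$$|\Psi r_{n-1}|\le|x|+\xi',\qquad\|\xi'\|_{[k]}=O_1(\rho_{n-1}\sigma_{n-1}).\tag{19}$$
By (13), $|\Psi r_{n-1}|\le|e_{n-1}|+|\Phi e'|$, where $e'$ has at most $|F|+|K_{n-1}|=O_1(st_{n-1})$ nonzero entries. Lemma 3.6(i) bounds $\Phi e'$ as required. If $n=1$, then $e_{n-1}=x$. If $n\ge2$, apply Lemmas 3.5 and 3.6(i) to iteration $n-1$, with $K_{n-1}$ in place of $F$. They bound $|e_{n-1}|$ by $|x|$ plus a vector of $[k]$-norm $O_1(\rho_{n-1}\sigma_{n-1})+\Delta_{n-1}$. With (17), this proves (19).

By (16),
$$|\alpha|\,\|\xi'\|_{[k]}=O_1(\rho_n\rho_{n-1}\sigma_n)=O_1(\rho_{n-1}^{1/4})\,\rho_{n+1}\sigma_n\le\rho_{n+1}\sigma_n,$$
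because $\rho_{n-1}\le\kappa_0^{-1/2}$. Finally, $\|u_n-u_n^\star\|_{[k]}\le\delta\Delta_n\le\rho_{n+1}\sigma_n$. Lemma 3.5 now gives (18).

*Step 4: proof of $(\mathrm A_{n+1})$.* Lemma 2.1 and (18) give
$$\|x_{K_{n+1}}\|\lesssim t_{n+1}\sqrt{k+|K_{n+1}|}.$$
By (3), this forces $|K_{n+1}|\lesssim k$. Then (6) and (17) give $\sigma_{n+1}\lesssim\sqrt s\,t_{n+1}^{3/2}$. This constant does not depend on $C_1$, so we may take $C_1$ larger than it. The induction is complete.

*Step 5: termination.* For $n\le n_0$, the stated error bound follows from $(\mathrm A_n)$ and (15). For $n>n_0$, (6) gives
$$\sigma_n\lesssim\kappa^{-1/2}\sigma_{n_0}=\sqrt s\,t_{n_0+1}\le s^{1/2-\eta/4}.$$
Also, (15) implies $n_0\le n_*+O(1)$.

Let $n\ge\max\{n_0,n_*,1\}$. Lemmas 2.1, 3.5 and 3.6(i), with $F=K_n$, give
$$\sigma_{n+1}\lesssim\lambda\sqrt{|K_n|+|K_{n+1}|}\,\sigma_n+\Delta_n+\Delta_{n+1}.$$
By (3),
$$\lambda^2(|K_n|+|K_{n+1}|)\lesssim s^{-2/3}+(t_{n+1}/\kappa)^{2/3}\lesssim s^{-\eta/6}.$$
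Since $\gamma_n,\gamma_{n+1}\le s^{-2}$, we obtain $\sigma_{n+1}\lesssim s^{-\eta/12}\sigma_{n-1}$. After $O(1)$ further iterations, $\sigma_n<s^{-2}$, and this persists by (6). By (2), it forces $S_n=T$. ∎

## An Example

The Gaussian matrix in Theorem 3.3 cannot be replaced by an arbitrary matrix with small restricted isometry constants. Fix $0<\theta<1$ and an even $N\ge s^3$. Let $A$ be square, with $A^*A$ block diagonal and all blocks equal to
$$\begin{pmatrix}1&\theta\\\theta&1\end{pmatrix}.$$
Then $\delta_k\le\theta$ for every $k$. Draw $x$ as before and run exact HTP.

W.h.p. no block contains two indices of $T$. Solving block by block shows that $|u_n|\le|x|$ on $T$, and that $u_n(j')=\theta x(j)$ for the partner $j'$ of each $j\in K_n$.

Suppose $k=|K_n|\ge2s^{1/3}/\theta$. By (2), at least $k/2$ entries of $|u_n|$ outside $T$ exceed $\theta k/(2s)$, while at least $\theta k/4$ entries on $T$ do not. Hence $|K_{n+1}|\ge\theta|K_n|/4$. For fixed $\theta$, HTP therefore needs $\Omega(\log s)$ iterations on this matrix.

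## Conclusion

For Gaussian matrices and Gaussian vectors satisfying (1), exact recovery takes $\log_{3/2}(\log s/\log\kappa)+O(1)$ passes for every column budget between $2s$ and $\sqrt{sN}$. When $N\ge s^{1+a}$, the scheme of [1] finds the support in this many outer iterations once its inner iteration count grows geometrically. The results are asymptotic, and the constants have not been optimized. We have not determined whether HTP itself attains the bound when $N/s$ is bounded, or whether products $Av$ with dense $v$ can lower it.
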